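# Diffusion Least-Mean Squares With Data-Dependent Combiners: Sharp Bias and Mean-Square Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Diffusion least-mean squares (LMS) is known to converge in the mean under convex combination weights that are independent of the estimation errors. Adaptive combiners generally violate this independence. This paper removes the assumption and determines the resulting bias. We consider a connected network of $N\ge2$ nodes, nondegenerate data that are independent in time and space with finite eighth moments, and a sufficiently small stepsize $\mu$. Suppose the weights depend on past data, move at speed at most $\nu$, and mix within $\tau$ steps, where $N-1\le\tau\le\infty$. With $T=\min\{\tau,\nu^{-1/2},\mu^{-1}\}$, the worst-case bias has exact order $\nu T^{3/2}$, plus $\min\{\sqrt\mu,\nu T/\sqrt\mu\}$ when the nodes have different mean dynamics. The worst-case mean-square deviation (MSD) has exact order $\mu+\nu^2T^3$. If instead the logarithms of the weights move at mean speed at most $\eta$, the exact order is $\mu+\eta$, with no mixing condition. Consequently, the normalized combiner of Takahashi, Yamada, and Sayed has MSD $O(\mu)$ whenever its gain is below a constant independent of $\mu$. All constants depend on the network and the data model.

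**Index Terms**—Adaptive combiner, adaptive networks, bias, diffusion, distributed estimation, mean-square deviation.

## I. INTRODUCTION

In an adaptive network, a group of nodes estimates a common parameter from streaming measurements while communicating only with neighbors. Diffusion LMS [1] does this by alternating a local update with a weighted average. The weights decide how far the noise of a poor sensor spreads. Takahashi, Yamada, and Sayed [2] therefore proposed a rule for learning them online, and several other rules followed [3]–[5].

The main convergence result of [2], Theorem 4.4, states that the estimates converge in the mean under any random, time-varying convex weights. It requires the weights to be independent of the errors they multiply [2, Assumption 4.3]. A learned combiner is computed from the very estimates it combines, so this hypothesis generally fails. The steady-state analysis in [2] also replaces the weights by their means.

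Later analyses make similar assumptions. The weights are static in the mean-square analysis of [4], independent of the errors at steady state in [5], and independent of the data in [6]. Dependent weights are allowed in [7], [8], but they are doubly stochastic, surely or in conditional mean, which protects the network average. The closest work we know without this protection is that of Du and Wai [9]. It assumes exact gradients, uniform mixing, and weight changes that vanish faster than a diminishing stepsize. It is also known that maximum consensus drifts under noise [10] and that Markovian noise biases stochastic approximation [11]. None of these works determines the bias caused by learning the weights.

In this paper, we determine that bias up to constant factors, under the data and stepsize assumptions of Section II. Let $\mathcal C(\nu,\tau)$ be the class of combiners with speed at most $\nu$ and mixing time at most $\tau$, and let $T=\min\{\tau,\nu^{-1/2},\mu^{-1}\}$. Put $\chi=0$ if the product of stepsize and regressor covariance is the same at all nodes, and $\chi=1$ otherwise. For every connected network, all small $\mu$, and $\tau\ge N-1$, we prove

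$$\sup_{\mathcal C(\nu,\tau)}\mathrm{Bias}\asymp \nu T^{3/2}+\chi\min\Big\{\sqrt\mu,\frac{\nu T}{\sqrt\mu}\Big\},\tag{1}$$

$$\sup_{\mathcal C(\nu,\tau)}\mathrm{MSD}\asymp \mu+\nu^2T^3.\tag{2}$$

The case $\nu=0$ extends the conclusion of [2, Theorem 4.4] to all combiners whose increments tend to zero in probability. At the other extreme, a fixed $\nu>0$ can leave a bias that does not vanish with $\mu$.

We also prove a sharp MSD bound in terms of *relative* weight changes. It gives an $O(\mu)$ guarantee for the unmodified algorithm of [2] at small gain. Finally, for bounded mixing time and weights that concentrate near a fixed matrix, we show that the static first-order MSD formula holds when $\nu=o(\sqrt\mu)$ and can fail when $\nu=O(\sqrt\mu)$.

Section II describes the algorithms, and Section III defines the classes of combiners. Sections IV and V give the mean and mean-square analyses. Section VI constructs matching worst-case examples, and Section VII concludes.

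### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm on $\mathbb C^M$. For $x=\mathrm{col}\{x_1,\dots,x_N\}$, it denotes the block maximum norm $\max_k\|x_k\|$ used in [2]. We write

$$\mathrm{osc}(x)=\max_{k,\ell}\|x_k-x_\ell\|,\qquad \|x\|_p=(\mathrm E\|x\|^p)^{1/p},\qquad \langle x\rangle_p=\limsup_{i\to\infty}\|x_i\|_p,$$

where the last definition is for a process $x_i$. Matrices of size $N\times N$ and row vectors of length $N$ act blockwise.

For row-stochastic $A,A'$, let $|A-A'|=\frac12\max_k\sum_\ell|A_{k\ell}-A'_{k\ell}|$. The Dobrushin coefficient $\mathrm{dob}(A)$ is the largest total variation distance between two rows of $A$. It is submultiplicative [12], and

$$\|Ax\|\le\|x\|,\quad \mathrm{osc}(Ax)\le\mathrm{dob}(A)\,\mathrm{osc}(x),\quad \|(A-A')x\|\le|A-A'|\,\mathrm{osc}(x).\tag{3}$$

We use Burkholder's inequality [13] in the form $\|\sum_jD_j\|_p\le K(\sum_j\|D_j\|_p^2)^{1/2}$, for martingale differences $D_j$ and $2\le p\le8$.

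The positive constants $K,c$ may change from line to line. They depend only on the network, the data distribution, and the reference stepsizes defined below. The relation $a\asymp b$ means $cb\le a\le Kb$.

## II. CTA AND ATC DIFFUSION LMS ALGORITHMS

### A. Data Model

Consider a connected undirected network of $N\ge2$ nodes, where the neighborhood $\mathcal N_k$ includes $k$. Node $k$ observes a row vector $u_{k,i}$ and the scalar $d_k(i)=u_{k,i}w^o+v_k(i)$. Starting from deterministic estimates, the combine-then-adapt (CTA) algorithm computes

$$\phi_{k,i-1}=\sum_{\ell\in\mathcal N_k}c_{\ell k}(i)\psi_{\ell,i-1},\qquad \psi_{k,i}=\phi_{k,i-1}+\mu_ku_{k,i}^*\big(d_k(i)-u_{k,i}\phi_{k,i-1}\big).\tag{4}$$

*Assumption 2.1 (Data):* The regressors and noises are mutually independent, identically distributed in time, and have finite eighth moments. Each $R_{u,k}=\mathrm Eu_{k,i}^*u_{k,i}$ is positive definite, and each $v_k(i)$ has mean zero and variance $\sigma_{v,k}^2>0$.

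Let $\mathcal F_i$ be generated by the data up to time $i$ and by any auxiliary randomness independent of the data. A *combiner* is a sequence of row-stochastic matrices $A_i=[c_{\ell k}(i)]^T$, supported on the network, such that $A_i$ is $\mathcal F_{i-1}$-measurable. Its dependence on the past is arbitrary.

Write $\mu_k=\mu\bar\mu_k$, with fixed reference stepsizes $\bar\mu_k>0$ and $0<\mu\le1$. Define

$$x_{k,i}=\psi_{k,i}-w^o,\qquad \mathcal H_{k,i}=\bar\mu_ku_{k,i}^*u_{k,i},\qquad H_k=\bar\mu_kR_{u,k},\qquad s_{k,i}=\bar\mu_ku_{k,i}^*v_k(i).$$

Collect these into vectors $x_i,s_i$ and block diagonal matrices $\mathcal H_i,H$. Then

$$x_i=(I-\mu\mathcal H_i)y_i+\mu s_i,\qquad y_i=A_ix_{i-1}.\tag{5}$$

We measure performance by

$$\mathrm{Bias}=\limsup_{i\to\infty}\|\mathrm Ex_i\|,\qquad \mathrm{MSD}=\langle x\rangle_2^2.$$

This MSD is within a factor $N$ of the usual network average. Note that $\mathrm{Bias}\le\langle x\rangle_2$, and that $\chi=0$ exactly when $H_1=\dots=H_N$.

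In the adapt-then-combine (ATC) algorithm, the intermediate errors obey (5) with the weights shifted by one index, and the output errors are the $y_i$. Since $\|y_i\|\le\|x_{i-1}\|$ and $\mathrm Ex_i=(I-\mu H)\mathrm Ey_i$, our upper bounds carry over to ATC for small $\mu$.

### B. Stepsize Range

We first record an elementary contraction property. Let

$$\rho_p(\mu)=\sup_{\|y\|\le1}\|(I-\mu\mathcal H_0)y\|_p,$$

where $y$ is deterministic.

*Lemma 2.2:* For $p\in\{2,4\}$ and all small $\mu$, we have $\rho_p(\mu)\le1-c\mu$.

*Proof:* By convexity, it suffices to consider $y$ whose blocks are unit vectors. Put $X=\max_k\bar\mu_k\|u_{k,0}\|^2$ and $Y=\min_k\bar\mu_k|u_{k,0}y_k|^2\le X$. Then

$$\|(I-\mu\mathcal H_0)y\|^2\le1-2\mu Y+\mu^2X^2.$$

Spatial independence and $R_{u,k}>0$ give $\mathrm EY>0$. By continuity and compactness, $\mathrm EY\ge c$ uniformly in $y$. The expectation of the right side raised to the power $p/2$ is therefore at most $1-pc\mu+K\mu^2$. ∎

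Hence the following assumption can always be met by scaling down the $\bar\mu_k$. Assumptions 2.1 and 2.3 are in force in all our theorems.

*Assumption 2.3 (Stepsizes):* $\kappa=1-\rho_2(1)>0$.

Convexity in $\mu$ gives $\rho_2(\mu)\le\rho:=1-\kappa\mu$. If an adapted process satisfies $e_i=(I-\mu\mathcal H_i)A_ie_{i-1}+r_i$, conditioning on $\mathcal F_{i-1}$ yields

$$\|e_i\|_p\le\rho_p(\mu)\|e_{i-1}\|_p+\|r_i\|_p.\tag{6}$$

Thus every combiner has $\langle x\rangle_2\le K$, and also $\langle x\rangle_4\le K$ for small $\mu$.

*Remark 2.4:* The larger range $\mu_k<2/\lambda_{\max}(R_{u,k})$ of [2] cannot be kept for arbitrary dependent weights. Take identical real scalar nodes on a complete network, starting from a common positive error. Let every node copy the largest estimate at even times and the smallest at odd times, so that all blocks of $y_i$ equal one scalar $\bar y_i$. Put $\gamma=\mu_1\mathrm E\max_ku_{k,0}^2-1$. Comparing with the node whose regressor was largest in magnitude gives

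$$(-1)^i\mathrm E\bar y_i\ge\gamma(-1)^{i-1}\mathrm E\bar y_{i-1}.$$

The mean therefore diverges if $\gamma>1$ and $\mu_1R_{u,1}\ne1$. For two nodes with Gaussian regressors, this already happens inside the range of [2].

## III. ADAPTIVE COMBINERS

### A. Speed and Mixing Time

Only weight changes caused by the data can create bias. To separate them from other changes, we let $A_{t|j}$ be a plan, made before time $j$, for the weights at time $t$.

*Definition 3.1:* Let $\nu\in[0,1]$ and $\tau\in\{1,2,\dots,\infty\}$. A combiner belongs to $\mathcal C(\nu,\tau)$ if there are a deterministic set $\mathcal A$ of row-stochastic matrices and $\mathcal F_{j-1}$-measurable matrices $A_{t|j}\in\mathcal A$, $t\ge j$, with $A_{j|j}=A_j$, such that:

a) the numbers $\nu_j=\sup_{t\ge j}\big\||A_{t|j}-A_{t|j-1}|\big\|_8$ satisfy $\limsup_j\nu_j\le\nu$;

b) if $\tau<\infty$, every product of $\tau$ members of $\mathcal A$ has Dobrushin coefficient at most $1/2$.

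With the choice $A_{t|j}=A_j$, condition a) simply bounds the increments $|A_j-A_{j-1}|$. For weights that are independent of the data, the choice $A_{t|j}=A_t$ gives $\nu=0$, however fast they vary. Every combiner lies in $\mathcal C(1,\infty)$.

For finite $\tau$, a product of $n$ members of $\mathcal A$ has Dobrushin coefficient at most $\omega_n=2^{-\lfloor n/\tau\rfloor}$, and $\sum_{n\ge0}\omega_n=2\tau$.

### B. Relative Speed

Some rules, including that of [2], change each weight by a fraction of its current value. For these we use

$$\eta_i=\min\Big\{1,\ \max_{\ell\ne k}\Big|\log\frac{c_{\ell k}(i)}{c_{\ell k}(i-1)}\Big|\Big\}.$$

Here $0/0=1$, and a change to or from zero gives $\eta_i=1$.

*Definition 3.2:* For $\eta\in[0,1]$, the class $\mathcal R(\eta)$ consists of the combiners with $\limsup_i\mathrm E\eta_i\le\eta$. No mixing is required.

## IV. MEAN ANALYSIS

In this section, we express the mean error exactly in terms of the revisions of the plan.

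### A. A Bias Identity

Let $B=I-\mu H$. Jensen's inequality gives $\|B\|\le\rho$. For a combiner in $\mathcal C(\nu,\tau)$ and $i\ge t\ge j-1$, put

$$P_j(i,t)=BA_{i|j}\cdots BA_{t+1|j},$$

where an empty product is the identity. This matrix is $\mathcal F_{j-1}$-measurable, so (5) gives

$$\mathrm E[P_j(i,j)x_j]=\mathrm E[P_j(i,j-1)x_{j-1}].$$

Call this quantity $a_j$. Then $a_i=\mathrm Ex_i$, and

$$a_j-a_{j-1}=\mathrm E\big[(P_j(i,j-1)-P_{j-1}(i,j-1))x_{j-1}\big].$$

Summing over $j$ and replacing the factors of the two products one at a time, we obtain

$$\mathrm Ex_i=\mathrm E[P_0(i,-1)x_{-1}]+\sum_{j=1}^i\sum_{t=j}^i\mathrm E\big[P_j(i,t)B(A_{t|j}-A_{t|j-1})P_{j-1}(t-1,j-1)x_{j-1}\big].\tag{7}$$

### B. Mean Convergence

The first term of (7) tends to zero. By (3) and the Cauchy–Schwarz inequality, the $(j,t)$ summand has norm at most

$$\rho^{i-t}\nu_j\|\mathrm{osc}(Px_{j-1})\|_2,$$

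where $P$ is a product of $n=t-j$ factors $BA$ with $A\in\mathcal A$. The resulting bounds are convolutions of summable sequences with bounded ones, so we may pass to upper limits. Using $\mathrm{osc}(Px)\le2\rho^n\|x\|$, we get

$$\mathrm{Bias}\le K\nu\mu^{-2}\langle x\rangle_2.\tag{8}$$

For finite $\tau$, we also have

$$\mathrm{osc}(Px)\le\omega_n\,\mathrm{osc}(x)+\chi K\mu\sum_{m=0}^{n-1}\omega_{n-1-m}\rho^m\|x\|.$$

Indeed, if $\chi=0$, then $B$ commutes with every $A$ and does not increase osc. If $\chi=1$, write each step as $BAx=Ax-\mu HAx$ and treat the second term as an input. Summing over $n$ gives

$$\mathrm{Bias}\le K\nu\tau\mu^{-1}\big(\langle\mathrm{osc}\,x\rangle_2+\chi\langle x\rangle_2\big).\tag{9}$$

Since $\langle x\rangle_2\le K$, inequality (8) already proves the following.

**Theorem 4.1 (Convergence):** For every combiner in $\mathcal C(0,\infty)$, we have $\mathrm E\psi_{k,i}\to w^o$ at all nodes. In particular, this holds whenever $A_i-A_{i-1}\to0$ in probability, with no independence between the weights and the errors.

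*Remark 4.2:* For weights independent of the data, the double sum in (7) vanishes. Convergence then needs only $\|B\|<1$, which is the stepsize range of [2].

## V. MEAN-SQUARE ANALYSIS

### A. Reduction to Noise Sums

Define

$$Z_i(n)=\sum_{j=i-n+1}^iA_i\cdots A_{j+1}s_j,\qquad W=\lfloor1/\mu\rfloor.$$

These sums are not martingales, because the coefficient of $s_j$ may depend on $s_j$. They nevertheless control the error.

*Lemma 5.1:* Every combiner satisfies $\langle x\rangle_2\le K\mu\max_{n\le W}\langle Z(n)\rangle_2$.

*Proof:* Let $q_i=Z_i(1+(i\bmod W))$. Let $\iota_i=1$ if $W$ divides $i$, and $\iota_i=0$ otherwise. Then $q_i=(1-\iota_i)A_iq_{i-1}+s_i$, so $e_i=x_i-\mu q_i$ satisfies

$$e_i=(I-\mu\mathcal H_i)A_ie_{i-1}+\mu(\iota_iI-\mu\mathcal H_i)A_iq_{i-1}.$$

By (6) and $\rho^W\le e^{-\kappa/2}$,

$$\langle e\rangle_2\le\Big(\frac{\mu}{1-\rho^W}+\frac{K\mu^2}{1-\rho}\Big)\langle q\rangle_2\le K\mu\langle q\rangle_2.\qquad∎$$

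### B. Combiners With Bounded Speed

Fix a combiner in $\mathcal C(\nu,\tau)$. We first freeze its plan over a short interval, a standard device in stochastic approximation [14].

Let $j_0=i-n+1$. Starting from zero at time $j_0-1$, define

$$z_t=A_tz_{t-1}+s_t,\qquad z'_t=A_{t|j_0}z'_{t-1}+s_t,$$

so that $z_i=Z_i(n)$. Each $z'_t$ is a sum of martingale differences, so $\|z'_t\|_8\le K\sqrt n$. Moreover,

$$z_t-z'_t=A_t(z_{t-1}-z'_{t-1})+(A_t-A_{t|j_0})z'_{t-1},$$

and $\big\||A_t-A_{t|j_0}|\big\|_8\le\sum_{j=j_0+1}^t\nu_j$. Hölder's inequality gives

$$\langle Z(n)\rangle_4\le K\sqrt n\,(1+\nu n^2).\tag{10}$$

For $n\le T$, the right side is at most $K\sqrt T$. Any $Z_i(n)$ with $n\le W$ splits into at most $KW/T$ such short sums, each multiplied by a row-stochastic matrix. Lemma 5.1 therefore yields

$$\langle x\rangle_2\le K/\sqrt T.\tag{11}$$

Mixing improves this estimate. When $\tau<\infty$, the products $A_{t|j}\cdots A_{j+1|j}$ converge as $t\to\infty$, because the convex hulls of their rows are nested and shrink to a point. Write the limit as $\mathbf 1\pi_j^T$, where $\pi_j$ is an $\mathcal F_{j-1}$-measurable probability vector. Put $\Delta_j^T=\pi_j^TA_j-\pi_{j-1}^T$. Then

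$$\mathbf 1\Delta_j^T=\lim_{t\to\infty}\big(A_{t|j}\cdots A_{j|j}-A_{t|j-1}\cdots A_{j|j-1}\big).$$

Replacing factors one at a time and using (3), we find

$$\|\Delta_j^Tz\|\le\sum_{t\ge j}\omega_{t-j}|A_{t|j}-A_{t|j-1}|\,\mathrm{osc}(z).$$

Hence, for any random $z$,

$$\|\Delta_j^Tz\|_2\le2\tau\nu_j\|\mathrm{osc}(z)\|_4.\tag{12}$$

Now suppose $T=\tau$, and consider $z_t$ above with $n\le W$. Split $z_t$ backward in time into pieces of length at most $\tau$. The $r$th piece, $r=0,1,\dots$, is multiplied by a matrix with Dobrushin coefficient at most $2^{-r}$. Thus (10) gives $\|\mathrm{osc}(z_t)\|_4\le K\sqrt\tau$ for all large $i$. Also,

$$\pi_i^Tz_i=\sum_{t=j_0}^i\pi_t^Ts_t+\sum_{t=j_0}^i\Delta_t^Tz_{t-1}.$$

The first sum is a martingale, and (12) bounds the second. Since $\|z_i\|\le\|\pi_i^Tz_i\|+\mathrm{osc}(z_i)$, we obtain $\langle Z(n)\rangle_2\le K(\sqrt W+W\nu\tau^{3/2})$. By Lemma 5.1,

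$$\langle x\rangle_2\le K(\sqrt\mu+\nu\tau^{3/2})\qquad(T=\tau).\tag{13}$$

Next, iterate $x_i=A_ix_{i-1}+\mu s_i-\mu\mathcal H_iy_i$ for $\tau$ steps and use (10). This gives

$$\langle\mathrm{osc}\,x\rangle_2\le\tfrac12\langle\mathrm{osc}\,x\rangle_2+K\mu\sqrt\tau+K\mu\tau\langle x\rangle_2.$$

By (11),

$$\langle\mathrm{osc}\,x\rangle_2\le K\mu\sqrt\tau\qquad(T=\tau).\tag{14}$$

We now combine these estimates with Section IV.

- If $T=\nu^{-1/2}$, then (11) gives $\mathrm{Bias}\le\langle x\rangle_2\le K\nu T^{3/2}$.
- If $T=1/\mu$, then (11) gives $\mathrm{MSD}\le K\mu$, and (8) gives $\mathrm{Bias}\le K\nu T^{3/2}$.
- If $T=\tau$, then (13) bounds the MSD, while (9) and (14) give $\mathrm{Bias}\le K(\nu\tau^{3/2}+\chi\nu\tau\mu^{-1}\langle x\rangle_2)$. This suffices when $\chi=0$.

It remains to treat $T=\tau$ with $\chi=1$. If $\nu\tau\le\mu$, then $\nu^2\tau^3\le\mu^2\tau\le\mu$, so $\langle x\rangle_2\le K\sqrt\mu$, which we insert in the last bound. If $\nu\tau>\mu$, we use $\mathrm{Bias}\le\langle x\rangle_2$ and (13). This proves the following.

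**Theorem 5.2 (Bias and MSD):** For every $\mu\in(0,1]$ and every combiner in $\mathcal C(\nu,\tau)$,

$$\mathrm{Bias}\le K\Big(\nu T^{3/2}+\chi\min\Big\{\sqrt\mu,\frac{\nu T}{\sqrt\mu}\Big\}\Big),\qquad \mathrm{MSD}\le K(\mu+\nu^2T^3).$$

### C. Combiners With Bounded Relative Speed

Without mixing, Theorem 5.2 gives $\mathrm{MSD}\le K(\mu+\sqrt\nu)$. For relative changes, the square root disappears. The key is the following lemma, which is proved in the Appendix.

*Lemma 5.3:* For every combiner and $1\le n\le i$,

$$\mathrm E\|Z_i(n)\|^2\le Kn\Big(1+\sum_{t=i-n+1}^i\mathrm E\eta_t\Big).$$

Inserting it in Lemma 5.1 gives $\mathrm{MSD}\le K\mu^2W(1+W\eta)$, and hence the next result.

**Theorem 5.4 (Relative Speed):** Every combiner in $\mathcal R(\eta)$ satisfies $\mathrm{MSD}\le K(\mu+\eta)$.

### D. The Normalized Minimum-Variance Combiner

In the rule of [2, (16), (18)], node $k$ stores its $n_k=|\mathcal N_k|$ weights in a vector $b_{k,i}$, initialized as a convex combination. With $\Delta\Psi=[\psi_{\ell,i-1}-\psi_{\ell,i-2}]_{\ell\in\mathcal N_k}$, $\alpha\in(0,1)$, and $\varepsilon>0$, the update is

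$$g_{k,i}=\Big(I-\frac{\mathbf 1\mathbf 1^T}{n_k}\Big)\mathrm{Re}(\Delta\Psi^*\Delta\Psi)\,b_{k,i-1},\qquad b_{k,i}=b_{k,i-1}-\alpha\frac{\min_mb^{(m)}_{k,i-1}}{\|g_{k,i}\|_\infty+\varepsilon}\,g_{k,i}.\tag{15}$$

Each weight is multiplied by a factor $1+t$ with $|t|\le\alpha\min\{1,\|g_{k,i}\|_\infty/\varepsilon\}$. We have $\min\{1,|\log(1+t)|\}\le2|t|$ and $\|g_{k,i}\|_\infty\le2\|x_{i-1}-x_{i-2}\|^2$. Therefore

$$\limsup_i\mathrm E\eta_i\le\min\Big\{2\alpha,\ \frac{16\alpha}{\varepsilon}\,\mathrm{MSD}\Big\}.$$

Theorem 5.4 now gives both $\mathrm{MSD}\le K(\mu+\alpha)$ and $\mathrm{MSD}\le K\mu+K(\alpha/\varepsilon)\mathrm{MSD}$. The MSD is finite by (6), so the last term can be absorbed when $\alpha/\varepsilon$ is small.

**Theorem 5.5 (Normalized Combiner):** Algorithm (4) with (15) satisfies $\mathrm{MSD}\le K(\mu+\alpha)$. There is a constant $c>0$, independent of $\mu$, such that $\alpha/\varepsilon\le c$ implies

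$$\mathrm{MSD}\le K\mu\qquad\text{for all }\mu\in(0,1].$$

The weights may approach zero, and they need not converge or mix.

### E. Steady-State Mean-Square Performance

We next ask when adaptive weights can be replaced by a fixed matrix $A^o$. In this subsection, $\mu$ is small, $\tau$ is finite, and $K$ may also depend on $\tau$. We take the plan $A_{t|j}=A_j$, so that $A_i^n\to\mathbf 1\pi_i^T$.

Let $A^o$ be a deterministic row-stochastic matrix with stationary probability vector $\pi^o$, and put $\gamma=\limsup_i\big\||A_i-A^o|\big\|_4$. From

$$\pi_i^T-\pi^{oT}=\sum_{m\ge0}\pi^{oT}(A_i-A^o)A_i^m$$

we get $\sum_k|\pi_{k,i}-\pi_k^o|\le4\tau|A_i-A^o|$. Define

$$\bar H=\sum_k\pi^o_kH_k,\qquad \bar H_i=\sum_k\pi_{k,i}H_k,\qquad \bar S=\sum_k(\pi_k^o\bar\mu_k\sigma_{v,k})^2R_{u,k}.$$

We compare $\bar x_i=\pi_i^Tx_i$ with the linear recursion

$$\hat x_i=(I-\mu\bar H)\hat x_{i-1}+\mu\sum_k\pi_k^os_{k,i},\qquad \hat x_{-1}=0.$$

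It satisfies $\langle\hat x\rangle_4\le K\sqrt\mu$ and

$$\lim_i\mathrm E\|\hat x_i\|^2=\mu\,\mathrm{Tr}[(2\bar H-\mu\bar H^2)^{-1}\bar S].$$

Since $\langle x\rangle_4\le K$, iterating (5) for $\tau$ steps gives $\langle\mathrm{osc}\,x\rangle_4\le K\mu$. Theorem 5.2 gives $\langle x\rangle_2\le K(\sqrt\mu+\nu)$.

The difference $e_i=\bar x_i-\hat x_i$ obeys $e_i=(I-\mu\bar H_i)e_{i-1}+r_i+r'_i$, where

$$r_i=\Delta_i^Tx_{i-1}-\mu\sum_k\pi_{k,i}H_k(y_{k,i}-\bar x_{i-1})-\mu(\bar H_i-\bar H)\hat x_{i-1},$$

$$r'_i=\mu\sum_k\big[(\pi_{k,i}-\pi_k^o)s_{k,i}-\pi_{k,i}(\mathcal H_{k,i}-H_k)y_{k,i}\big].$$

The term $r_i$ is $\mathcal F_{i-1}$-measurable, and (12) gives $\langle r\rangle_2\le K\mu(\nu+\mu+\gamma\sqrt\mu)$. The term $r'_i$ is a martingale difference with $\langle r'\rangle_2\le K\mu(\gamma+\sqrt\mu+\nu)$. Since $\|I-\mu\bar H_i\|\le\rho$,

$$\|e_i\|_2^2\le(\rho\|e_{i-1}\|_2+\|r_i\|_2)^2+\|r'_i\|_2^2\le\rho\|e_{i-1}\|_2^2+\frac{\|r_i\|_2^2}{\kappa\mu}+\|r'_i\|_2^2.$$

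Thus $\langle e\rangle_2\le K(\mu+\nu+\gamma\sqrt\mu)$. Adding $\|x_{k,i}-\bar x_i\|\le\mathrm{osc}(x_i)$ proves the following.

**Theorem 5.6 (Steady State):** Let $\tau<\infty$, let $\mu$ be small, and let the combiner belong to $\mathcal C(\nu,\tau)$ with the plan $A_{t|j}=A_j$. Then, at every node,

$$\limsup_{i\to\infty}\Big|\,\|x_{k,i}\|_2-\sqrt{\tfrac\mu2\mathrm{Tr}(\bar H^{-1}\bar S)}\,\Big|\le K(\mu+\nu+\gamma\sqrt\mu).\tag{16}$$

The quantity $\frac\mu2\mathrm{Tr}(\bar H^{-1}\bar S)$ is the known first-order MSD for static weights [15]. It therefore remains valid if $\gamma\to0$ and $\nu=o(\sqrt\mu)$ as $\mu\to0$.

## VI. WORST-CASE EXAMPLES

We now show that the bounds are attained on every network and for every data model of Section II. Throughout this section, $\mu\|H\|\le1/2$. Since $\mathrm Ex_i=B\,\mathrm Ey_i$, we then have $\limsup_i\|\mathrm Ey_i\|\le2\,\mathrm{Bias}$.

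### A. Construction

Choose adjacent nodes $1$ and $2$, with $H_1\ne H_2$ if $\chi=1$. Every other node copies a fixed neighbor that is closer to this pair. For integers $n\ge L\ge1$ and $\beta\in[0,1/2]$, nodes $1$ and $2$ combine only with each other, using

$$c_{21}(i)=\frac{1-\theta_i}{2L},\qquad c_{12}(i)=\frac{1+\theta_i}{2L},\qquad \theta_{i+1}=\Big(1-\frac1n\Big)\theta_i+\frac\beta n\,\mathrm{sgn}f_i.\tag{17}$$

Here $\theta_0=0$, and $f_i$ is an adapted real signal specified below.

We have $|\theta_i|\le\beta$ and $|\theta_{i+1}-\theta_i|\le2\beta/n$. Hence, surely,

$$|A_{i+1}-A_i|\le\frac{\beta}{Ln},\qquad \eta_{i+1}\le\frac{4\beta}n.\tag{18}$$

The mixing time of the pair is at most $L$, because $(1-1/L)^L\le1/2$. That of the whole network is at most $L+N-2$, because the rows of a product of $N-2$ such matrices are supported on the pair.

Put $m_i=(x_{1,i}+x_{2,i})/2$, $h_i=(x_{1,i}-x_{2,i})/2$, and $\tilde s_{k,i}=s_{k,i}-\mathcal H_{k,i}y_{k,i}$. Then

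$$m_i=m_{i-1}+\frac{\theta_ih_{i-1}}L+\frac\mu2(\tilde s_{1,i}+\tilde s_{2,i}),\qquad h_i=\Big(1-\frac1L\Big)h_{i-1}+\frac\mu2(\tilde s_{1,i}-\tilde s_{2,i}).\tag{19}$$

The pair is itself a network satisfying our assumptions. If $\mu L\le1$, applying (13) and (14) to it gives

$$\langle x_1\rangle_2+\langle x_2\rangle_2\le K\Big(\sqrt\mu+\frac{\beta\sqrt L}n\Big),\qquad \langle h\rangle_2\le K\mu\sqrt L.\tag{20}$$

The next lemma shows that $\theta_i$ stays correlated with the signal that drives it.

*Lemma 6.1:* Suppose $\sup_i\mathrm E|f_i|<\infty$ and

$$f_i=(1-a)f_{i-1}+\mu\xi_i+r_i,\qquad 0\le a\le1/n,$$

where the $\xi_i$ are martingale differences with $\mathrm E\xi_i^2\ge c$ and $\mathrm E\xi_i^4\le K$. There is $c_0>0$, depending only on $c$ and $K$, such that $\langle r\rangle_1\le c_0\mu/\sqrt n$ implies

$$\liminf_i\mathrm E[\theta_if_{i-1}]\ge c_0\beta\mu\sqrt n.$$

*Proof:* Let $S=\sum_{j<n}(1-a)^j\xi_{i-j}$. Its coefficients lie in $[1/e,1]$, so $\mathrm ES^2\ge cn$ and $\mathrm ES^4\le Kn^2$. By Hölder's inequality,

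$$\mathrm E|S|\ge(\mathrm ES^2)^{3/2}(\mathrm ES^4)^{-1/2}\ge2c_1\sqrt n$$

for a constant $c_1>0$. For $F=(1-a)^nf_{i-n}$, conditional Jensen gives $\mathrm E|F|\le\mathrm E|F+\mu S|$. Hence $\mu\mathrm E|S|\le2\mathrm E|F+\mu S|$, and

$$\liminf_i\mathrm E|f_i|\ge c_1\mu\sqrt n-n\langle r\rangle_1.$$

The bounded sequence $G_i=\mathrm E[\theta_{i+1}f_i]$ satisfies

$$G_i\ge(1-1/n)(1-a)G_{i-1}+\beta\big(\mathrm E|f_i|/n-\mathrm E|r_i|\big).$$

Since $1-(1-1/n)(1-a)\le2/n$, the claim follows with $c_0=c_1/4$. ∎

### B. Example 1: Rectifying the Disagreement

Let $\Lambda(z)=\mathrm{Re}(e^*z)$, where the unit vector $e$ is chosen so that $\Lambda(s_{1,i})$ has positive variance. Take $n=L$ and $f_i=\Lambda(h_i)$. This rule uses only the difference of two neighboring estimates.

By (19), $f_i$ has the form required in Lemma 6.1, with $a=1/L$ and $\xi_i=\Lambda(s_{1,i}-s_{2,i})/2$. By (20),

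$$\langle r\rangle_1\le K(\sqrt{\mu L}+\beta)\,\mu/\sqrt L.$$

The lemma therefore applies if $\mu L$ and $\beta$ are at most a small constant $\delta$. Now (19) gives

$$\mathrm E\Lambda(m_i-m_{i-1})=\frac1L\mathrm E[\theta_if_{i-1}]-\frac\mu2\Lambda(H_1\mathrm Ey_{1,i}+H_2\mathrm Ey_{2,i}).$$

The left side has nonpositive lower limit, because $\mathrm Em_i$ is bounded. It follows that

$$\mathrm{Bias}\ge c\beta/\sqrt L\qquad(\mu L\le\delta,\ \beta\le\delta).\tag{21}$$

### C. Example 2: Modulating the Convergence Rate

Suppose $D=H_2-H_1\ne0$, and now choose $\Lambda$ so that $\Lambda(Ds_{1,i})$ has positive variance. By (19), the vector $\bar x_i=m_i+\theta_ih_i$ satisfies

$$\bar x_i=\bar x_{i-1}+(\theta_i-\theta_{i-1})h_{i-1}+\frac\mu2\big[(1+\theta_i)\tilde s_{1,i}+(1-\theta_i)\tilde s_{2,i}\big].\tag{22}$$

Take $f_i=\Lambda(D\bar x_i)$. This compares a function of the estimates with a fixed threshold located at its value for $w^o$, which the class of combiners permits.

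For a small $\delta\le1/2$, assume $\mu L\le\delta^4$ and put $n=\lfloor\delta/\mu\rfloor$. Then $n\ge\delta/(2\mu)\ge L$. By (20),

$$\langle x_1\rangle_2+\langle x_2\rangle_2\le K\sqrt\mu,\qquad \langle h\rangle_2\le K\delta^2\sqrt\mu,$$

with $K$ independent of $\delta$. Equation (22) has the form required in Lemma 6.1, with $a=0$,

$$\xi_i=\tfrac12\Lambda\big((1+\theta_i)Ds_{1,i}+(1-\theta_i)Ds_{2,i}\big),\qquad \langle r\rangle_1\le K\mu^{3/2}\le K\sqrt\delta\,\mu/\sqrt n.$$

For small $\delta$, we conclude that $\liminf_i\mathrm E[\theta_if_{i-1}]\ge c\beta\sqrt{\delta\mu}$. Taking means in (22) gives

$$\mathrm E\Lambda(\bar x_i-\bar x_{i-1})=\mathrm E[(\theta_i-\theta_{i-1})\Lambda(h_{i-1})]-\frac\mu2\Lambda(H_1\mathrm Ey_{1,i}+H_2\mathrm Ey_{2,i})+\frac\mu2\mathrm E[\theta_i\Lambda(H_2y_{2,i}-H_1y_{1,i})].$$

The first term on the right is asymptotically at most $K\beta\delta\mu^{3/2}$ in magnitude. Since $\|y_{k,i}-\bar x_{i-1}\|\le2\|h_{i-1}\|$ for $k=1,2$, the last term differs from $\frac\mu2\mathrm E[\theta_if_{i-1}]$ by at most $K\beta\delta^2\mu^{3/2}$ asymptotically. The left side again has nonpositive lower limit. Thus $K\,\mathrm{Bias}\ge\beta\sqrt\mu\,(c\sqrt\delta-K\delta)$. Fixing $\delta$ small enough, we obtain

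$$\mathrm{Bias}\ge c\beta\sqrt\mu.\tag{23}$$

### D. Matching the Upper Bounds

Fix $\delta\le1/N$ small enough for both examples. Let $\mu\le\delta^4$ also satisfy $\mu\|H\|\le1/2$, and let $\tau\ge N-1$. Choose $L=\max\{1,\lfloor\delta^4T\rfloor\}$. Then

$$\delta^4T/2\le L\le T,\qquad \mu L\le\delta^4,\qquad L+N-2\le\tau.$$

By (18), each of the following combiners lies in $\mathcal C(\nu,\tau)$.

- Example 1 with $\beta=\delta\nu L^2$ has $\mathrm{Bias}\ge c\nu T^{3/2}$, and hence $\mathrm{MSD}\ge c\nu^2T^3$.
- If $\chi=1$, Example 2 with $\beta=\min\{1/2,\nu Ln\}$ has $\mathrm{Bias}\ge c\min\{\sqrt\mu,\nu T/\sqrt\mu\}$.
- The static combiner with $\beta=0$ and $L=1$ has $y_{1,i}=y_{2,i}=m_{i-1}$. Therefore $\mathrm E\|m_i\|^2\ge(1-K\mu)\mathrm E\|m_{i-1}\|^2+c\mu^2$, so $\mathrm{MSD}\ge c\mu$.

The static combiner also lies in every $\mathcal R(\eta)$. For $\eta\ge\mu$, use Example 1 with $L=\max\{1,\lfloor\delta/\eta\rfloor\}$ and $\beta=\delta/8$. It lies in $\mathcal R(\eta)$ by (18), and (21) gives $\mathrm{Bias}\ge c\sqrt\eta$. Together with Theorems 5.2 and 5.4, this proves the main result.

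**Theorem 6.2 (Exact Worst-Case Orders):** Fix a connected network with $N\ge2$ that satisfies Assumptions 2.1 and 2.3. There is $\mu_0>0$ such that the following hold for all $\mu\le\mu_0$.

a) Relations (1) and (2) hold uniformly over $\nu\in[0,1]$ and $N-1\le\tau\le\infty$.

b) Uniformly over $\eta\in[0,1]$, we have $\sup_{\mathcal R(\eta)}\mathrm{MSD}\asymp\mu+\eta$. If $\eta\ge\mu$, we also have $\sup_{\mathcal R(\eta)}\mathrm{Bias}\asymp\sqrt\eta$.

*Remark 6.3:* The condition $\nu=o(\sqrt\mu)$ after Theorem 5.6 cannot be weakened to $O(\sqrt\mu)$. In Example 1, take $L=1$ and $\beta=\nu=C\sqrt\mu$. The mixing time is at most $N-1$, and the weights approach a fixed matrix uniformly as $\mu\to0$. Nevertheless, (21) gives $\mathrm{Bias}^2\ge cC^2\mu$, which exceeds the static formula when $C$ is large.

## VII. CONCLUSION

For independent data and small stepsizes, we determined the worst-case bias and MSD of diffusion LMS when the weights depend on the errors they combine. Convergence in the mean survives when the weight increments vanish. Otherwise, speed, mixing time, and stepsize determine the loss through (1) and (2). The bound for relative changes gives an $O(\mu)$ guarantee for the normalized combiner of [2] at small gain.

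Our constants are not optimized and may grow exponentially with $N$. We have not shown that the gain restriction in Theorem 5.5 is necessary, nor that the weights in (15) converge.

## APPENDIX: NOISE SUMS UNDER RELATIVE WEIGHT CHANGES

We prove Lemma 5.3 using two published facts.

*Fact A.1 (Matrix-tree theorem [16]):* Let an $m\times m$ matrix have off-diagonal entries $-a_{k\ell}$ and row sums $a_{k0}$. Every entry of its adjugate is a polynomial in these $a$'s with nonnegative coefficients and degree at most $m-1$.

*Fact A.2 (Pathwise Davis inequality [17]):* For real numbers $\zeta_1,\dots,\zeta_n$,

$$\max_{t\le n}\Big|\sum_{j\le t}\zeta_j\Big|\le6\Big(\sum_j\zeta_j^2\Big)^{1/2}+2\sum_ja_j\zeta_j,$$

where $a_j\in[-1,1]$ is a measurable function of $\zeta_1,\dots,\zeta_{j-1}$ alone.

Step 2 below is an entrywise perturbation estimate in the spirit of [18]. Step 3 uses a weighted quadratic function of the kind used in [19].

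**Step 1: Blocks.** Split $\{i-n+1,\dots,i\}$ into blocks. If the current block started at $t_0$, start the next at the first $t$ with $\sum_{j=t_0+1}^t\eta_j\ge1$. Whether $t$ starts a block is $\mathcal F_{t-1}$-measurable. The number $J$ of blocks satisfies $J\le n$ and $J\le1+\sum_t\eta_t$.

Fix a block with start $t_0$. For a nonempty set $S$ of nodes, let $A_t^S$ be the principal submatrix of $A_t$ on $S$, and let $s_t^S$ be the corresponding part of $s_t$. Define

$$z_t^S=A_t^Sz_{t-1}^S+s_t^S,\qquad z_{t_0-1}^S=0.$$

By (3), $\|Z_i(n)\|$ is at most the sum over blocks of $\max_t\|z_t^{\{1,\dots,N\}}\|$.

**Step 2: Weights.** Let $p_t^T$ be the vector

$$\mathbf 1^T\big((1+1/n)I-A_t^S\big)^{-1},$$

normalized to sum to one. It is positive and satisfies $p_t^TA_t^S\le(1+1/n)p_t^T$ entrywise.

The inverted matrix has row sums $1/n+\sum_{\ell\notin S}(A_t)_{k\ell}$. By Fact A.1, each entry of $p_t$ is a ratio of polynomials in the off-diagonal entries of $A_t$, with nonnegative coefficients and degree at most $N-1$. Inside a block, the ratio $p_t(k)/p_{t-1}(k)$ therefore lies in $[e^{-2N\eta_t},e^{2N\eta_t}]$. Put

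$$\tilde p_t=p_t\,(1+1/n)^{-(t-t_0)}\exp\Big(-2N\sum_{j=t_0+1}^t\eta_j\Big).$$

This vector is $\mathcal F_{t-1}$-measurable, its entries sum to at most one, and $\tilde p_t^TA_t^S\le\tilde p_{t-1}^T$ for $t>t_0$. Let $k(S)$ be the first index maximizing $p_{t_0}$. Throughout the block,

$$\tilde p_t(k(S))\ge e^{-4N-1}/N.$$

**Step 3: One node.** Let $V_t=\sum_{k\in S}\tilde p_t(k)\|z_{k,t}^S\|^2$, with $V_{t_0-1}=0$, and let $V_t^*$ be its running maximum. Jensen's inequality gives

$$\sum_{k\in S}\tilde p_t(k)\|(A_t^Sz_{t-1}^S)_k\|^2\le V_{t-1}.$$

Hence

$$V_t\le V_{t-1}+2\sqrt{V_{t-1}^*}\,\zeta_t+\|s_t\|^2,\qquad \zeta_t=\frac{\mathrm{Re}\sum_{k\in S}\tilde p_t(k)(A_t^Sz_{t-1}^S)_k^*s_{k,t}}{\sqrt{V_{t-1}^*}},$$

where $\zeta_t=0$ if $V_{t-1}^*=0$. The $\zeta_t$ are martingale differences, and $|\zeta_t|\le\|s_t\|$ by Cauchy–Schwarz.

Over the block, let $V^*=\max_tV_t$, $\mathcal M=\max_t|\sum_{j\le t}\zeta_j|$, and $Q_b=\sum_t\|s_t\|^2$. Since $V_t^*$ is nondecreasing, summation by parts gives $V^*\le4\sqrt{V^*}\mathcal M+Q_b$. Thus $\sqrt{V^*}\le4\mathcal M+\sqrt{Q_b}$. By Fact A.2 and Step 2,

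$$\max_t\|z_{k(S),t}^S\|\le K\Big(25\sqrt{Q_b}+8\sum_ta_t\zeta_t\Big),\tag{24}$$

where $a_t$ is $\mathcal F_{t-1}$-measurable and $|a_t|\le1$.

**Step 4: Elimination.** Let $S'=S\setminus\{k(S)\}$. On $S'$, the difference $z_t^S-z_t^{S'}$ is a substochastic combination of its previous values and of $z_{k(S),t-1}^S$. By induction on $t$,

$$\max_t\|z_t^S\|\le\max_t\|z_{k(S),t}^S\|+\max_t\|z_t^{S'}\|,$$

where the last term is zero if $S'$ is empty.

Start from the full set of nodes and repeat this step $N$ times. All the sets chosen are determined by $A_{t_0}$, so the martingale property in (24) is preserved. Summing over the eliminated nodes and then over the blocks, and applying Cauchy–Schwarz, we get

$$\|Z_i(n)\|\le K\sqrt{JQ}+\sum_{t=i-n+1}^i\zeta'_t,\qquad Q=\sum_{t=i-n+1}^i\|s_t\|^2.$$

Here the $\zeta'_t$ are martingale differences with $|\zeta'_t|\le K\|s_t\|$, so their sum has second moment at most $Kn$.

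Finally, $\mathrm EQ\le Kn$, $\mathrm{Var}\,Q\le Kn$, $\mathrm EJ^2\le n\mathrm EJ$, and $J\ge1$. Therefore

$$\mathrm E[JQ]\le\mathrm EJ\,\mathrm EQ+\sqrt{\mathrm EJ^2\,\mathrm{Var}\,Q}\le Kn\,\mathrm EJ.$$

The bound $J\le1+\sum_t\eta_t$ completes the proof. ∎
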